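# Approximating Low-Rank Processes with Hidden Markov Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sequence model of rank $d$ updates a $d$-dimensional state linearly, and a hidden Markov model (HMM) is the special case with nonnegative weights. Some models of small rank have no exact finite HMM, and it has been open how many hidden states an *approximate* one needs. We determine the worst-case answer. For fixed $d\ge3$ and any fixed total variation error in $(0,1)$, $\Theta(T^{(d-2)/2})$ states are necessary and sufficient on strings of length $T$. Correspondingly, the best $n$-state HMM loses $\Theta(n^{-2/(d-2)})$ nats per symbol. The lower bounds hold against time-varying HMMs and, for $d\ge4$, over a seven-letter alphabet. For processes generated by a $D$-level quantum memory, the answer is $\Theta(T^{D-1})$. Together, these results give the exact exponent of the cost of nonnegativity.

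## 1 Introduction

An HMM computes the probability of a string by multiplying nonnegative matrices, one per symbol. Allowing signed matrices gives the finite-rank processes, also known as observable operator models (Jaeger, 2000) or quasi-realizations (Vidyasagar, 2011). This relaxation underlies spectral learning (Hsu et al., 2012) and learning from conditional queries (Kakade et al., 2023; Liu and Moitra, 2025). What it gives up is a latent Markov chain that generates the data. Recovering such a chain, possibly with some error, is the approximate realization problem (Finesso et al., 2010).

How large that chain must be has been studied from two directions. Realization theory asks for exact equality. An HMM exists precisely when there is a suitable invariant polyhedral cone (Dharmadhikari, 1963; Heller, 1965), and irrational rotations can rule one out (Fox and Rubin, 1968; Dharmadhikari and Nadkarni, 1970; Monràs and Winter, 2016). The quantitative result closest to ours is due to Fanizza et al. (2024, Theorem 6). For a family of qubit processes with depolarizing noise $\gamma$, they show that exact HMMs need $\Omega(\gamma^{-1/2})$ states. Their proof locates eigenvalues of nonnegative matrices, and they explicitly leave open what happens when approximation is allowed.

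The second direction cuts the string once and bounds the nonnegative rank of the resulting matrix (Ambainis et al., 2003; Glasser et al., 2019). This method can tolerate error, but at fixed rank and error it cannot give a bound that grows with the length (§3.3). Unbounded classical memory costs are also known for following rotations supplied as *input* (Galvão and Hardy, 2003; Ambainis and Yakaryılmaz, 2012). A generator has more freedom, since it chooses its symbols and can correlate them with its hidden state.

We settle the approximate problem in the worst case, both for finite-rank processes and for quantum ones. The upper bounds round the state to a polytope. The lower bounds rest on an identity: under any HMM, the correlation between a rotated vector and a later symbol is an average of *products of cosines*, with one direction per hidden state. Keeping this product large forces the hidden states to follow the rotating vector closely. Table 1 collects the resulting rates.

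| Target | States at length $T$ and constant error | Excess log-loss per symbol with $n$ states |
|---|---|---|
| Rank $d\ge3$ (Theorem 1) | $\Theta(T^{(d-2)/2})$ | $\Theta(n^{-2/(d-2)})$ |
| Quantum dimension $D\ge2$ (Theorem 8) | $\Theta(T^{D-1})$ | $\Theta(n^{-1/(D-1)})$ |

*Table 1: Worst-case rates over stationary targets, for fixed $d$ or $D$.*

## 2 Preliminaries

All alphabets are finite, and $\varnothing$ is the empty string. We write $c,C$ for positive absolute constants. Subscripts indicate what other constants depend on.

### 2.1 Processes and Rank

A **process** over $\Sigma$ is a function $P:\Sigma^*\to[0,1]$ with $P(\varnothing)=1$ and $\sum_aP(wa)=P(w)$. It is **stationary** if also $\sum_aP(aw)=P(w)$. Its restriction to $\Sigma^T$ is a distribution $P_T$. Its **rank** is the dimension of the span of the functions $P(u\,\cdot)$, $u\in\Sigma^*$. Equivalently, it is the least dimension of real matrices $M^a$ and vectors $\alpha,\omega$ with
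$$P(w)=\alpha M^{w_1}\cdots M^{w_{|w|}}\omega .$$

### 2.2 Hidden Markov Models

An $n$-state **HMM** is such a representation of dimension $n$ in which $\alpha$ is a probability vector, each $M^a$ is nonnegative, $\sum_aM^a$ is stochastic, and $\omega$ is the all-ones vector. Symbols are thus emitted on transitions. Emitting them from states is a special case, and converting to it costs at most a factor $|\Sigma|$ in states.

**Positive models.** Our lower bounds concern a larger class. An $n$-state **positive model** is a distribution on $\Sigma^T$ of the form
$$Q(w)=\alpha M_1^{w_1}\cdots M_T^{w_T}\omega$$
with nonnegative vectors and nonnegative $n\times n$ matrices. This covers all time-varying HMMs.

The class is closed under conditioning on an event $\Sigma_1\times\dots\times\Sigma_T$: set the excluded matrices to zero and rescale. It is also closed under taking the marginal on an interval of positions: absorb the other positions into $\alpha$ and $\omega$.

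### 2.3 Measuring Approximation

Let $N_d(T,\varepsilon)$ be the least $n$ such that every stationary process $P$ of rank at most $d$ has an $n$-state HMM $Q$ with $\mathrm{TV}(P_T,Q_T)\le\varepsilon$. Over the same $P$ and $Q$, the worst-case **excess loss** is
$$\Delta_d(n)=\sup_P\inf_Q\limsup_{T\to\infty}\tfrac1T\,\mathrm{KL}(P_T\,\|\,Q_T).$$
Both lower bounds come from the **affinity** $\mathrm{Aff}(p,q)=\sum_w\sqrt{p(w)q(w)}$, through the standard inequalities
$$\mathrm{TV}\ge1-\mathrm{Aff},\qquad \mathrm{KL}\ge-2\ln\mathrm{Aff}.\tag{1}$$

## 3 The State Complexity of Rank $d$

Our main result is the following. We explain its two directions below and give complete proofs in Appendices A and B.

**Theorem 1.** *For all $d\ge3$, $T\ge1$ and $\varepsilon\in(0,1)$,*
$$\left(\frac{c_\varepsilon T}{d\log d}\right)^{(d-2)/2}\le N_d(T,\varepsilon)\le\left(\frac{CT}{\varepsilon}\right)^{(d-2)/2},\qquad c_\varepsilon=\frac{c}{\ln\frac2{1-\varepsilon}}.$$
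*For all $n\ge C^d$,*
$$\frac{c}{d\log d}\,n^{-2/(d-2)}\le\Delta_d(n)\le C\,n^{-2/(d-2)}.$$
*The lower bounds hold against all positive models. For $d\ge4$ they also hold over seven letters, with $c/(d\log d)$ replaced by some $c_d>0$.*

### 3.1 From Polytopes to Hidden States

The conditional laws of the future of a rank-$d$ process lie in a convex set $K$ of dimension $d-1$. Shrinking $K$ by a factor $1-\delta$ leaves room for a polytope between the smaller copy and $K$. Its vertices serve as hidden states, and the shrinking acts as noise of rate $\delta$.

**Lemma 2.** *Let $P$ have rank at most $d$, where $d\ge3$, and let $0<\delta<1/2$. There is an HMM $Q$ of rank at most $d$, with at most $(C/\delta)^{(d-2)/2}$ states, such that $Q(w)\ge(1-\delta)^{|w|+1}P(w)$ for every $w$.*

### 3.2 From Hidden States to Products of Cosines

The hard processes are variants of an example of Monràs and Winter (2016), with rare measurements. Let a compact group $G$ act orthogonally on $\mathbb R^m$. Fix a unit vector $x_0$, a finitely supported distribution $\nu$ on $G$, and an integer $\ell\ge2$. The **rotation process** $P^{\nu,\ell}$ holds a unit vector $x$ and does one of two things at each step.

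- With probability $1-1/\ell$, it emits $g\sim\nu$ and replaces $x$ by $gx$.
- With probability $1/\ell$, it performs a **readout**. It emits $b\in\{+1,-1\}$ with probability $(1+b\langle x,x_0\rangle)/2$ and resets $x$ to $x_0$.

Running this rule over all integer times gives a stationary process. Its rank is at most $m+1$. Indeed, the probability of a word is the first coordinate obtained from $(1,\mathbb Ex)$ by applying the linear maps
$$g:(s,x)\mapsto(1-\tfrac1\ell)\,\nu(g)\,(s,gx),\qquad b:(s,x)\mapsto\tfrac1{2\ell}\,(s+b\langle x,x_0\rangle)\,(1,x_0).$$

A **round** is the string $g_1\cdots g_t\,b$ that follows one readout and ends with the next. Write $x_t=g_t\cdots g_1x_0$. Given integers $L,J\ge1$ with $LJ\le t$, split the first $LJ$ letters into $J$ blocks, with products $\bar g_j=g_{jL}\cdots g_{(j-1)L+1}$. For nonempty finite sets $U_1,\dots,U_J$ of unit vectors, put
$$\Phi_U=\max_{u_1\in U_1,\dots,u_J\in U_J}\ \prod_{j=1}^J|\langle u_j,\bar g_ju_{j-1}\rangle|,\qquad u_0=x_0 .$$
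This function of the visible letters takes values in $[0,1]$. It bounds the correlation that a positive model can carry through a round.

**Lemma 3.** *Let $Q$ be an $n$-state positive model on strings $g_1\cdots g_t\,b$, where $t\ge LJ$. There are sets $U_j$ of at most $n$ unit vectors such that*
$$\mathbb E_Q\big[b\langle x_t,x_0\rangle\big]\le\mathbb E_Q\Phi_U .$$

The lemma makes no independence assumption about the letters under $Q$. Independence is needed only under the target, where we want $\Phi_U$ to be small and the correlation to be large.

**Definition.** The distribution $\nu$ is **$(n,\ell)$-scrambling** if there are $L,J$ with $LJ\le\ell$ such that, for independent $g_i\sim\nu$,

(a) $(\mathbb E\Phi_U^2)^{1/2}\le1/(4m)$ whenever all $|U_j|\le n$;

(b) $\mathbb E\langle x_t,x_0\rangle^2\ge1/(2m)$ for every $t\ge\ell$.

**Proposition 4.** *If $\nu$ is $(n,\ell)$-scrambling, then for every $T$ and every $n$-state positive model $Q$ of length $T$,*
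$$\mathrm{Aff}(P^{\nu,\ell}_T,Q)\le\exp\left(-\frac{\lfloor T/(3\ell)\rfloor}{6400\,m}\right).$$

It remains to scramble quickly. On a sphere of dimension $k$, a random point typically lies at distance at least of order $n^{-1/k}$ from $n$ given directions. Each cosine then loses about $n^{-2/k}$.

**Lemma 5.** *For all $m\ge2$ and $n\ge1$, some $\nu$ on $SO(m)$ is $(n,\ell)$-scrambling with $\ell=\lceil12\,n^{2/(m-1)}\log_2(4m)\rceil$.*

The alphabet in Lemma 5 grows with $n$. A spectral gap removes this dependence without any loss in the rate. Call the action of $G$ **$k$-spread** if there is a constant $C_0$ such that, for Haar-random $g$,
$$\Pr[\,|gu-u'|\le r\,]\le(C_0r)^k\quad\text{for all unit vectors }u,u'\text{ and all }r>0.\tag{2}$$

**Lemma 6.** *Let $G$ be $SU(D)$ with $D\ge2$, or $SO(D)$ with $D=3$ or $D\ge5$, and suppose its action on $\mathbb R^m$ is $k$-spread. There is a single $\nu$, supported on at most five elements, that is $(n,\ell)$-scrambling for every $n$ with some $\ell=O(n^{2/k})$. The implied constant depends only on the action.*

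### 3.3 Consequences

**Polynomial lengths and alphabets.** The dependence on $d$ remains exponential when the target has only polynomially many parameters.

**Proposition 7.** *For all $d\ge4$ and $R\ge2$, there is a stationary process $P$ of rank at most $d$ over $O(d^3)$ letters with the following property. If $T\ge Cd^3(\log d)\,R\log R$, every positive model $Q$ with at most $R^{(d-2)/2}$ states has $\mathrm{TV}(P_T,Q)>1/2$.*

Taking $R=d$ shows that $d^{\Omega(d)}$ states can be necessary at length polynomial in $d$. By Theorem 1, $d^{O(d)}$ states always suffice there.

**Reducing an HMM is equally expensive.** Apply Lemma 2 to a hard process with $\delta\ll1/T$. The result is an HMM of rank at most $d$ that is arbitrarily close to it at length $T$. The total variation lower bounds therefore persist, up to constants, for targets promised to be HMMs.

**A single cut misses the dependence on length.** Fix a cut and some $\varepsilon<1/2$, and apply the rounding of §3.1 only at that cut, with $\delta=\varepsilon$. This approximates the prefix–suffix matrix within $\varepsilon$ by one of nonnegative rank at most $(C/\varepsilon)^{(d-2)/2}$, regardless of $T$. The growth in Theorem 1 comes from making all the factorizations consistent with each other.

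## 4 The Classical Cost of Quantum Memory

A **quantum model** of dimension $D$ consists of a density matrix $\rho$ on $\mathbb C^D$ and completely positive maps $\mathcal E_a$ whose sum preserves the trace. It generates the process $P(w)=\operatorname{tr}\mathcal E_{w_{|w|}}\circ\dots\circ\mathcal E_{w_1}(\rho)$. The proofs for this section are in Appendix C.

### 4.1 Approximate Simulation

Such a process can have rank $D^2$. However, its pure states form a manifold of dimension only $2(D-1)$, and this smaller number determines the rate.

**Theorem 8.** *Fix $D\ge2$ and $\varepsilon\in(0,1)$. Over stationary processes with a quantum model of dimension $D$, the worst-case number of HMM states for error $\varepsilon$ at length $T$ is $\Theta(T^{D-1})$. The worst-case excess loss with $n$ states is $\Theta(n^{-1/(D-1)})$ as $n\to\infty$. The lower bounds hold over seven letters and against all positive models.*

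### 4.2 Simulation under Noise

A **$\gamma$-noisy** model uses the maps $\rho\mapsto(1-\gamma)\mathcal E_a(\rho)+\gamma\operatorname{tr}(\mathcal E_a(\rho))\,I/D$ and starts from a density matrix fixed by their sum.

**Corollary 9.** *Let $0<\gamma\le1/8$. Every $\gamma$-noisy model of dimension $D$ has an exact HMM with at most $(4D/\gamma)^{D-1}$ states. For some such model, every positive model within total variation $1/4$ at length $\lfloor1/(8\gamma)\rfloor$ has at least $c_D\gamma^{-(D-1)}$ states.*

For a qubit the worst case is thus $\Theta(1/\gamma)$, compared with the $\Omega(\gamma^{-1/2})$ that Fanizza et al. (2024) obtain for exact realizations of their family. Allowing constant error and time-varying transitions improves the worst case by only a constant factor.

## 5 Discussion

**One exponent in both settings.** If the extreme memory states form a manifold of dimension $k$, our bounds read $T^{k/2}$. Here $k=d-2$ for a ball and $k=2D-2$ for density matrices. Rounding at spacing $r$ costs about $r^2$ per step, so spacing $T^{-1/2}$ suffices. Lemma 3 shows that no other use of hidden states does better in the worst case.

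**Limitations.** The rates are minimax, and the hard process depends on $n$. In the seven-letter construction only its readout probability does. We do not determine the dependence on $\varepsilon$ as $\varepsilon\to0$, and the bases in Theorem 1 differ by a factor of order $d\log d$. For $d=3$, our lower bound needs a growing alphabet.

**Implications for learning.** Low-rank distributions can be learned from conditional queries in polynomial time (Liu and Moitra, 2025). By Theorem 1, no such guarantee is possible if the learner must output an explicit HMM, since the output alone can require $\Omega_d(T^{(d-2)/2})$ states. This needs no complexity assumption and applies to every form of access to the data.

## A Proofs: Upper Bounds

The following lemma is the invariant-cone construction of Dharmadhikari (1963) and Heller (1965), with noise added.

Let $K$ be a compact convex set in a finite-dimensional space, and let $\tau$ be a linear form equal to $1$ on $K$. Let the linear maps $F_a$ send the cone $\mathbb R_+K$ into itself and satisfy $\sum_a\tau(F_ay)=1$ on $K$. Write $F_w=F_{w_{|w|}}\cdots F_{w_1}$.

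**Lemma 10.** *Suppose that $z,y_1,\dots,y_n\in K$ and $\delta\in(0,1]$ satisfy*
$$(1-\delta)K+\delta z\subseteq\operatorname{conv}\{y_1,\dots,y_n\}.\tag{3}$$
*Put $F'_ay=(1-\delta)F_ay+\delta\,\tau(F_ay)\,z$. For every $y\in\operatorname{conv}\{y_i\}$, the process $Q(w)=\tau(F'_wy)$ has an $n$-state HMM, and $Q(w)\ge(1-\delta)^{|w|}\tau(F_wy)$.*

*Proof.* The vector $F'_ay_i$ is $\tau(F_ay_i)$ times a point of $(1-\delta)K+\delta z$. By (3), it equals $\sum_jM^a_{ij}y_j$ for some $M^a_{ij}\ge0$. Applying $\tau$ and summing over $a$ shows that $\sum_aM^a$ is stochastic. If $y=\sum_i\alpha_iy_i$ is a convex combination, then $F'_wy=\sum_j(\alpha M^{w_1}\cdots M^{w_{|w|}})_j\,y_j$. Applying $\tau$ gives the first claim.

For the second, observe that
$$F'_{wa}y-(1-\delta)^{|w|+1}F_{wa}y=(1-\delta)F_a\big(F'_wy-(1-\delta)^{|w|}F_wy\big)+\delta\,\tau(F_aF'_wy)\,z.$$
By induction these differences lie in $\mathbb R_+K$, where $\tau$ is nonnegative. ∎

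**Proof of Lemma 2.** Let $V$ be the span of the functions $P(u\,\cdot)$. Put $\tau(f)=f(\varnothing)$ and $F_af=f(a\,\cdot)$, and let
$$K=\{f\in V:f\ge0,\ \tau(f)=1\}.$$
Every $f\in V$ satisfies $\sum_af(wa)=f(w)$, so a nonnegative $f$ is bounded by $\tau(f)$. Hence $K$ is compact and of dimension at most $d-1$, and $\mathbb R_+K$ is the set of nonnegative functions in $V$. Each $F_a$ preserves this set.

Naszódi, Nazarov and Ryabogin (2020) prove the following. For a $j$-dimensional convex body $K$ with centroid $z$ and $\delta\in(0,1/2)$, inclusion (3) holds for some $n\le e^{O(j)}\delta^{-(j-1)/2}$ points of $K$. As $j\le d-1$ and $d\ge3$, this is at most $(C/\delta)^{(d-2)/2}$. If $K$ is a single point, one state suffices.

Apply Lemma 10 with $y=(1-\delta)P+\delta z$, and note that $\tau(F_wy)\ge(1-\delta)P(w)$. The maps $F'_a$ act on $V$, so $Q$ has rank at most $d$. ∎

**Stationary approximants.** If $P$ is stationary, the HMM can be made stationary too. Let $\delta\le\eta<1$, and use the rate $\delta'=\delta/\eta$ and the point $z'=(1-\eta)P+\eta z$. Since $(1-\delta')K+\delta'z'\subseteq(1-\delta)K+\delta z$, the same vertices work.

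Start the chain from a stationary distribution $\alpha$, and put $y=\sum_i\alpha_iy_i$ and $F=\sum_aF_a$. Then $y=(1-\delta')Fy+\delta'z'$. As $FP=P$,
$$y=\sum_{j\ge0}\delta'(1-\delta')^jF^jz'\ge(1-\eta)P .$$
Thus $Q(w)\ge(1-\eta)(1-\delta/\eta)^{|w|}P(w)$. For fixed $\varepsilon$, this gives the same rates in $T$ and $n$.

## B Proofs: Lower Bounds

### B.1 The Product of Cosines

**Proof of Lemma 3.** For a word $y$ of rotations, let $\bar g(y)$ be their product in order of application. If $y$ occupies block $j$, let $B_j^y$ be the product of the matrices of $Q$ along it. If $yb$ is the remainder after block $J$, let $\omega^{yb}$ be the product of its matrices applied to $\omega$. Then
$$\alpha(s_0)\prod_{j=1}^JB_j^{y_j}(s_{j-1},s_j)\ \omega^{yb}(s_J)\tag{4}$$
is a joint distribution on strings $y_1\cdots y_J\,y\,b$ and states $s_0,\dots,s_J$. Its marginal on strings is $Q$.

Define vectors in $\mathbb R^m$ by
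$$v_0(s)=\alpha(s)x_0,\qquad v_j(s')=\sum_{s,y}B_j^y(s,s')\,\bar g(y)\,v_{j-1}(s).$$
By linearity,
$$\mathbb E_Q\big[b\langle x_t,x_0\rangle\big]=\sum_{s,y,b}\omega^{yb}(s)\,b\,\langle\bar g(y)v_J(s),x_0\rangle.\tag{5}$$

Write $v_j(s)=\xi_j(s)u_j(s)$ with $\xi_j(s)\ge0$ and $|u_j(s)|=1$. Take $u_0(s)=x_0$, and for $j\ge1$ choose any direction when $v_j(s)=0$. The inner product of the recursion with $u_j(s')$ is the scalar recursion
$$\xi_j(s')=\sum_{s,y}B_j^y(s,s')\,\langle u_j(s'),\bar g(y)u_{j-1}(s)\rangle\,\xi_{j-1}(s),\qquad\xi_0=\alpha .$$
Substituting it repeatedly into (5) gives
$$\mathbb E_Q\big[b\langle x_t,x_0\rangle\big]=\mathbb E\Big[b\,\langle\bar g(y)u_J(s_J),x_0\rangle\prod_{j=1}^J\langle u_j(s_j),\bar g_ju_{j-1}(s_{j-1})\rangle\Big],$$
where the right side is an expectation under (4). For $U_j=\{u_j(s):1\le s\le n\}$, the integrand is at most $\Phi_U$. ∎

### B.2 From One Round to Many

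**Proof of Proposition 4.** *One round.* Fix $t\ge\ell$. Let $p$ be the law of a round with $t$ rotations, and let $Q'$ be any $n$-state positive model on the same strings. Take the sets $U_j$ that Lemma 3 gives for $Q'$, and put
$$\psi=b\langle x_t,x_0\rangle-\Phi_U,\qquad v=\mathbb E_p\langle x_t,x_0\rangle^2\ge\frac1{2m}.$$
Then $|\psi|\le2$ and $\mathbb E_{Q'}\psi\le0$. Under $p$, the first term of $\psi$ has mean $v$ and second moment $v$, while $\|\Phi_U\|_{L^2(p)}\le v/2$. Hence $\mathbb E_p\psi\ge v/2$ and $\|\psi\|_{L^2(p)}\le\frac32\sqrt v$.

Let $H\ge0$ be given by $H^2=\sum(\sqrt p-\sqrt{Q'})^2$. We have
$$p-Q'=2\sqrt p\,(\sqrt p-\sqrt{Q'})-(\sqrt p-\sqrt{Q'})^2 .$$
Multiplying by $\psi$, summing, and applying Cauchy–Schwarz gives $v/2\le3H\sqrt v+2H^2$. This forces $H>\sqrt v/7$, so
$$\mathrm{Aff}(p,Q')=1-H^2/2\le1-h,\qquad h=\frac1{200m}.\tag{6}$$

*Many rounds.* Write $P=P^{\nu,\ell}_T$. Let $I\subseteq\{1,\dots,T\}$ be the set of readout positions. Let $Y(I)$ count the pairs of consecutive readouts with at least $\ell$ rotations between them.

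Condition both distributions on $I$, and cut the string after each readout. Consider one of the $Y(I)$ long rounds, given any earlier symbols that have positive probability under both distributions. Under $P$, its law is the round law $p$. Under $Q$, its law is an $n$-state positive model, by the closure properties in §2.2. Its conditional affinity is therefore at most $1-h$ by (6), and that of every other piece is at most $1$. Summing out the pieces from last to first gives
$$\mathrm{Aff}\big(P(\cdot\mid I),Q(\cdot\mid I)\big)\le(1-h)^{Y(I)}.$$
By Cauchy–Schwarz,
$$\mathrm{Aff}(P,Q)\le\sum_I\sqrt{P(I)Q(I)}\,(1-h)^{Y(I)}\le\big(\mathbb E_P(1-h)^{Y}\big)^{1/2}.$$

Take $W=\lfloor T/(3\ell)\rfloor$ disjoint windows of length $3\ell$. A window contributes a long round if its first and last thirds contain a readout and its middle third does not. Under $P$ these events are independent. Each has probability at least $1/16$, because $(1-1/\ell)^\ell\in[1/4,1/2]$. Thus $\mathbb E_P(1-h)^Y\le e^{-hW/16}$, and the proposition follows. ∎

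### B.3 Scrambling by Matching Moments

**Proof of Lemma 5.** Put $k=m-1$, $R=n^{2/k}$ and $q=\lceil2mR\rceil\le3mR$. For unit vectors $u,u'$ and Haar-random $g\in SO(m)$, the moment $\mu_q=\mathbb E\langle u',gu\rangle^{2q}$ satisfies
$$\mu_q=\prod_{i=0}^{q-1}\frac{2i+1}{2i+m}\le\exp\Big(-k\sum_{i=0}^{q-1}\frac1{2i+m}\Big)\le\Big(1+\frac{2q}m\Big)^{-k/2}\le(4R)^{-k/2}.\tag{7}$$
By Carathéodory's theorem, some finitely supported $\nu$ agrees with Haar measure on all polynomials of degree at most $2q$ in the matrix entries. In particular, $\mathbb E\langle x_t,x_0\rangle^2=1/m$ for $t\ge1$, which gives (b).

For (a), take $L=1$ and $J=\ell$. Bound the maximum in $\Phi_U^{2q}$ by the sum over all paths. For a fixed path the factors are independent, so
$$\mathbb E\Phi_U^{2q}\le(n\mu_q)^\ell\le2^{-k\ell}.$$
Since $k\ge m/2$, we obtain $\|\Phi_U\|_2\le\|\Phi_U\|_{2q}\le2^{-\ell/(12R)}\le1/(4m)$. ∎

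### B.4 Scrambling with Five Rotations

We use the following theorem of Benoist and de Saxcé (2016), which extends work of Bourgain and Gamburd (2012). Let $G$ be a connected compact simple Lie group, and let $\nu$ be symmetric and finitely supported. Suppose that its support generates a dense subgroup and has adjoint matrices with algebraic entries in a fixed basis. Then averaging by $\nu$ has norm $\lambda<1$ on the mean-zero functions in $L^2(G)$.

For the groups in Lemma 6, the pairs that generate a dense subgroup form a nonempty open set (Field, 1999), and matrices with algebraic entries are dense. We may therefore choose such a pair $g,g'$ with algebraic entries, and let $\nu$ be uniform on $1,g^{\pm1},g'^{\pm1}$.

In any unitary representation of $G$, let $A$ denote averaging by $\nu$ and $\Pi$ averaging by Haar measure. The Peter–Weyl theorem gives
$$\|A^t-\Pi\|\le\lambda^t\qquad(t\ge1).\tag{8}$$

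**Proof of Lemma 6.** For (b), apply (8) on $\mathbb R^m\otimes\mathbb R^m$. The identity tensor divided by $\sqrt m$ is an invariant unit vector, and its inner product with $x_0\otimes x_0$ is $1/\sqrt m$. Hence
$$\mathbb E\langle x_t,x_0\rangle^2\ge|\Pi(x_0\otimes x_0)|^2-\lambda^t\ge1/m-\lambda^t .$$
So (b) holds once $\ell$ exceeds a constant.

For (a), we adapt the argument that an expander walk rarely stays in a small set (Ajtai et al., 1987).

*Parameters.* Let $\sigma$ be the uniform probability measure on the unit sphere of $\mathbb R^m$. For $r\le1$ and a unit vector $y$, put
$$\beta=\sigma\{y':|y-y'|\le r\},\qquad\kappa=\int e^{-|y-y'|^2/r^2}\,d\sigma(y').$$
Both are independent of $y$ and of order $r^{m-1}$, so $\kappa\le C_m\beta$. Set
$$\theta=\frac1{6m},\qquad\eta=\frac{e^{-8}\theta^4}{4C_m},\qquad r=J^{-1/2}.$$
Choose a constant $L$ with $\lambda^L\le\eta$. Choose the least $J\ge2$ such that
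$$2n(C_0r)^k\le\eta^2,\qquad2^{-J}\le\theta^2\beta,\qquad\lambda^J\le\frac1{2m}.\tag{9}$$
The last two conditions hold for all $J$ above a constant. Thus $\ell=LJ=O(n^{2/k})$, and (b) holds.

Given the sets $U_j$, and $U_0=\{x_0\}$, let $W_j$ consist of the unit vectors within distance $r$ of $U_j\cup-U_j$. Define the nonnegative random variable
$$Z=\int\prod_{j=1}^J\Big[\mathbf 1_{W_{j-1}}(y_{j-1})\,\kappa^{-1}e^{-|\bar g_jy_{j-1}-y_j|^2/r^2}\Big]\,d\sigma(y_0)\cdots d\sigma(y_J).$$

*The mean of $Z$ is small.* On $L^2(\sigma)$, let $S$ be the operator with kernel $\kappa^{-1}e^{-|y-y'|^2/r^2}$. It is a symmetric Markov operator, so $\|S\|\le1$. Independence of the blocks gives
$$\mathbb EZ=\big\langle1,(\mathbf 1_{W_0}A^LS)\cdots(\mathbf 1_{W_{J-1}}A^LS)\,1\big\rangle,$$
where $(Af)(y)=\sum_g\nu(g)f(gy)$ and the indicators act by multiplication.

By (2) and (9), $\Pi\mathbf 1_{W_j}\le\eta^2$ everywhere. Since $\Pi f$ is $G$-invariant,
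$$\|\mathbf 1_{W_j}\Pi f\|^2=\int(\Pi\mathbf 1_{W_j})\,|\Pi f|^2\,d\sigma\le\eta^2\|f\|^2 .$$
Together with (8), this gives $\|\mathbf 1_{W_j}A^L\|\le2\eta$. Therefore $\mathbb EZ\le(2\eta)^J$.

*A large product of cosines makes $Z$ large.* Suppose $\Phi_U\ge\theta$. Change signs along a maximizing path so that every $c_j=\langle u_j,\bar g_ju_{j-1}\rangle$ is positive. The distances $e_j=|\bar g_ju_{j-1}-u_j|$ then satisfy
$$\sum_je_j^2=2\sum_j(1-c_j)\le2\sum_j\ln(1/c_j)\le2\ln(1/\theta).$$
Restrict the integral to $|y_j-u_j|\le r$ for all $j$. This region has measure $\beta^{J+1}$, and all the indicators equal $1$ on it. On this region,
$$r^{-2}\sum_j|\bar g_jy_{j-1}-y_j|^2\le r^{-2}\sum_j(8r^2+2e_j^2)\le\big(8+4\ln(1/\theta)\big)J .$$
Hence $Z\ge\beta\,(\beta/\kappa)^J(e^{-8}\theta^4)^J\ge\beta(4\eta)^J$.

*Conclusion.* Markov's inequality and (9) give $\Pr[\Phi_U\ge\theta]\le2^{-J}/\beta\le\theta^2$. Thus $\mathbb E\Phi_U^2\le2\theta^2\le1/(4m)^2$, which is (a). ∎

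### B.5 Assembling the Bounds

**Proof of Theorem 1.** Lemma 2 gives $\mathrm{TV}(P_T,Q_T)\le\delta(T+1)$ and an excess loss of at most $-\ln(1-\delta)\le2\delta$. Taking $\delta=\varepsilon/(2T)$ and $\delta=Cn^{-2/(d-2)}$, respectively, proves the upper bounds after enlarging $C$.

For the lower bounds, let $m=d-1$ and let $\nu$ be $(n,\ell)$-scrambling. By (1) and Proposition 4, the excess loss of $n$-state positive models on $P^{\nu,\ell}$ is at least
$$\frac1{9600\,m\ell}.\tag{10}$$
If one of them has total variation error at most $\varepsilon$ at length $T$, then $1-\varepsilon\le2\exp(-T/(19200\,m\ell))$. Equivalently,
$$\ell\ge\frac{T}{19200\,m\ln\frac2{1-\varepsilon}}.\tag{11}$$
In particular, (11) holds for every $n$ that suffices for all targets. Lemma 5 supplies $\ell\le Cn^{2/(d-2)}\log d$, which proves both lower bounds.

For seven letters and $d\ge4$, use $G=SO(m)$ if $m\ne4$, and $SU(2)$ acting on $\mathbb C^2=\mathbb R^4$ otherwise. These actions are transitive on the sphere, so they are $(m-1)$-spread. Lemma 6 supplies $\ell\le C_dn^{2/(d-2)}$, and the alphabet consists of at most five rotations and two signs. ∎

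**Proof of Proposition 7.** Put $m=d-1$, $k=m-1\ge2$ and $n=\lfloor R^{k/2}\rfloor$. Let $\nu_3$ be the five-element distribution on $SO(3)$ from §B.4, with constant $\lambda_3$. Let $\nu$ apply $\nu_3$ to a uniformly random triple of coordinates. Its support has size $O(d^3)$.

We first bound its spectral gap on $L^2(\sigma)$. For a set $E$ of coordinates, let $\Pi_E$ average over all rotations of those coordinates. For a triple $E$, let $A_E$ average by $\nu_3$. For each pair $E'\subset E$, inequality (8) gives
$$I-A_E\succeq(1-\lambda_3)(I-\Pi_E)\succeq(1-\lambda_3)(I-\Pi_{E'}),\qquad A_E\succeq-\lambda_3I .$$
The mean of $\Pi_{E'}$ over all pairs is Kac's walk on the sphere, whose spectral gap is $(m+2)/(2m(m-1))\ge1/(2m)$ (Carlen et al., 2003). Averaging therefore yields
$$\|A-\Pi\|\le\lambda:=1-\frac{1-\lambda_3}{2m}.$$

The symmetric tensors of order $2q$ form a representation contained in $L^2(\sigma)$. Evaluate the last bound on the unit tensors $u^{\otimes2q}$ and $u'^{\otimes2q}$. For every $q$ and $t$, this gives
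$$\big|\mathbb E\langle u',g_t\cdots g_1u\rangle^{2q}-\mu_q\big|\le\lambda^t.\tag{12}$$

Take $q=\lceil2mR\rceil$ and $J=\lceil24R\log_2(4m)\rceil$, and choose $L=O(m^2\log R)$ with $\lambda^L\le(4R)^{-k/2}$. Summing over paths as in §B.3, and using (7) and (12),
$$\mathbb E\Phi_U^{2q}\le\big(n(\mu_q+\lambda^L)\big)^J\le2^{(1-k)J}\le2^{-kJ/2}.$$
Hence $\|\Phi_U\|_2\le2^{-J/(24R)}\le1/(4m)$, which is (a) for $\ell=LJ$. Condition (b) follows from (12) with $q=1$, since $\lambda^\ell\le4^{-J}\le1/(2m)$.

For $T\ge19200\,m\ell=O(d^3(\log d)R\log R)$, Proposition 4 bounds the affinity by $1/e$. The total variation then exceeds $1/2$. ∎

## C Proofs: Quantum Models

**Proof of Theorem 8.** *Upper bounds.* On pure states, use the metric $(1-|\langle\psi,\phi\rangle|^2)^{1/2}$. A ball of radius $r\le1$ has uniform measure $r^{2(D-1)}$. A maximal $r$-separated set is therefore an $r$-net $\psi_1,\dots,\psi_n$ with $n\le(2/r)^{2(D-1)}$. Take $r^2=\delta/D$, so that $n\le(4D/\delta)^{D-1}$.

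We claim that (3) holds when $K$ is the set of density matrices, $z=I/D$ and $y_i=\psi_i\psi_i^*$. Let $X$ be Hermitian, shifted so that its smallest eigenvalue is $0$, and let $\chi$ be its largest eigenvalue. For every density matrix $\rho$,
$$\operatorname{tr}X\big((1-\delta)\rho+\delta I/D\big)\le(1-\delta)\chi+\delta\chi\frac{D-1}D=(1-r^2)\chi\le\max_i\psi_i^*X\psi_i .$$
The last step uses a net point near a top eigenvector. No linear form separates the point from the polytope, so the claim follows.

Lemma 10, with $\tau=\operatorname{tr}$ and $F_a=\mathcal E_a$, now gives an HMM with $Q(w)\ge(1-\delta)^{|w|+1}P(w)$. We choose $\delta=\varepsilon/(2T)$ for total variation, and $\delta$ of order $n^{-1/(D-1)}$ for excess loss.

*The hard process is quantum.* Let $SU(D)$ act by conjugation on the traceless Hermitian matrices with the Frobenius norm, so that $m=D^2-1$. Represent a pure state $\rho$ by the unit vector $x=(\rho-I/D)/\sqrt{1-1/D}$, and let $x_0$ represent a fixed pure state $\rho_0$. Then $\langle x,x_0\rangle=\operatorname{tr}(O\rho)$ for $O=(D\rho_0-I)/(D-1)$, whose eigenvalues lie in $[-1,1]$. The rotation process is therefore generated by the completely positive maps
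$$\mathcal E_g(\rho)=(1-\tfrac1\ell)\,\nu(g)\,g\rho g^*,\qquad\mathcal E_b(\rho)=\tfrac1{2\ell}\operatorname{tr}\big((I+bO)\rho\big)\,\rho_0 .$$

*The action is $2(D-1)$-spread.* Let $u$ be traceless and Hermitian with norm $1$. Its eigenvalues $\chi_1\ge\dots\ge\chi_D$ satisfy $\chi_1-\chi_D\ge D^{-1/2}$, so $\chi_j-\chi_{j+1}\ge D^{-3/2}$ for some $j$. Let $E$ project onto the top $j$ eigenvectors. In the eigenbasis of $u$, every unitary $s$ satisfies
$$|sus^*-u|^2=\sum_{a,a'}|s_{aa'}|^2(\chi_a-\chi_{a'})^2\ge D^{-3}\,|sEs^*-E|^2 .$$
Suppose that the event in (2) is nonempty, and fix $g_0$ in it. For every $g$ in the event, $s=g_0^{-1}g$ satisfies $|sus^*-u|\le2r$, and hence $|sEs^*-E|\le2D^{3/2}r$.

For Haar-random $g$, the projection $sEs^*$ is uniform on a compact Grassmannian of real dimension $2j(D-j)\ge2(D-1)$. The probability of the event is thus at most
$$\min\{1,(C_Dr)^{2j(D-j)}\}\le(C_Dr)^{2(D-1)}.$$

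*Lower bounds.* Lemma 6 gives $\ell=O(n^{1/(D-1)})$. Substituting this into (10) and (11) completes the proof. ∎

**Proof of Corollary 9.** A density matrix fixed by the sum of the noisy maps has the form $(1-\gamma)\rho+\gamma I/D$. It therefore lies in the polytope constructed above with $\delta=\gamma$. The noisy maps are exactly the maps $F'_a$ of Lemma 10, which gives the exact HMM.

For the lower bound, let $T=\lfloor1/(8\gamma)\rfloor\ge1/(16\gamma)$ and $n=\lfloor(c'T)^{D-1}\rfloor$, where $c'>0$ depends only on $D$. It suffices to rule out $n$ states, and we may assume $n\ge1$. Take the quantum rotation process for this $n$. For small enough $c'$ we have $T\ge19200\,m\ell$. By Proposition 4, every $n$-state positive model is then at distance more than $1/2$ from it.

Now add depolarizing noise, and run both processes over all integer times with the same randomness. Their outputs at times $1,\dots,T$ agree unless noise occurs between the last readout at or before time $0$ and time $T$. This interval contains $\ell+T$ steps in expectation, so the two distributions are within $\gamma(\ell+T)\le1/4$. By the triangle inequality, every $n$-state positive model is at distance more than $1/4$ from the noisy process. ∎
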